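# Spectral Bias at Every Sample Size: Exact Ordering of Mode Errors and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral bias is the principle that kernel regression makes a smaller error on eigenfunctions with larger eigenvalues. Together with its consequence, task-model alignment, it was derived by the replica method and asserted for every sample size. Rigorous versions have been asymptotic or approximate. This paper proves both statements exactly for ridge and ridgeless regression, for every sample size, spectrum and penalty. The features may be Gaussian or merely exchangeable. The ordering also holds for ridge regression on Gaussian random features of any width and depth. The paper then examines the limits of the principle. Every continuous monotone spectral filter obeys it in the Gaussian proportional limit, but principal component regression can violate it at every sample size $n\ge5$. Among smooth shrinkage filters, only multiples of ridge obey it on all exchangeable designs. Without exchangeability, it fails by an unbounded factor for kernels on the circle.

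## 1 Introduction

A basic question about a learning algorithm is which targets it finds easy. For kernel methods and wide networks, the standard answer is *spectral bias* [1–4]. Let the kernel have eigenvalues $s_1\ge s_2\ge\cdots$, and let $E_k$ be the expected test error when the target is the $k$-th normalized eigenfunction. Bordelon, Canatar and Pehlevan [3, 4] obtained the prediction
$$E_k\approx \mathcal E\,\frac{\kappa^2}{(s_k+\kappa)^2},\tag{1}$$
where $\mathcal E$ and $\kappa$ do not depend on $k$. They concluded that $E_1\le E_2\le\cdots$ at every sample size. It follows that a target with more cumulative power in the top modes has smaller error, which they called *task-model alignment*.

Equation (1) is not an identity, even for Gaussian features. Its error can exceed the predicted gap between two modes, so it does not establish either conclusion. We ask:

- **Q1:** Are the mode errors of ridge regression ordered exactly, at every sample size and for every spectrum?
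- **Q2:** Which feature distributions and which algorithms have this property?

**Contributions.**

- **Exact Ordering.** If $s_i\ge s_j$, then $(s_j/s_i)^2E_j\le E_i\le E_j$, and both bounds are sharp (Theorem 1). Task-model alignment follows with no error term.
- **Random Features.** The ordering holds at every finite width and depth (Theorem 2).
- **Other Algorithms.** Monotone filters order training and parameter errors exactly, and test errors in the proportional limit (Theorems 3 and 4). Exact ordering of test errors on all exchangeable designs characterizes ridge (Theorem 5).
- **Counterexamples.** Propositions 1–3 refute three natural strengthenings.

**Learning Curves for Ridge Regression.** Approximations like (1) go back to Sollich [5]. They are now theorems in the proportional regime [6], and they hold with non-asymptotic error bounds under conditions on the spectrum and penalty [7, 8]. Random feature analogues appear in [9–11]. Simon et al. [12] prove exact monotonicity properties of *learnability*, the coefficient that the estimator places on the target mode. Their test error formula, which also accounts for leakage into the other modes, is approximate. *We order the test errors themselves, without concentration or spectral assumptions.*

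**Spectral Filters.** Recent work approximates the risk of general spectral filters [13, 14] and compares monotone filters on a fixed target [15]. *We compare targets for a fixed filter, and we show that asymptotic ordering does not imply exact ordering.*

**Notation.** We write $|\cdot|$ for the Euclidean norm and $e_k$ for coordinate vectors. Divided differences are $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$.

**Table 1: Does $s_i\ge s_j$ imply $E_i\le E_j$?**

| Algorithm | Design | Answer |
|---|---|---|
| Ridge or ridgeless | Exchangeable, any $n$ | Yes (Theorem 1) |
| Random feature ridge | Gaussian, any $n$ | Yes (Theorem 2) |
| Monotone filter | Exchangeable, two distinct eigenvalues | Yes (Theorem 3) |
| Continuous monotone filter | Gaussian, proportional limit | Yes (Theorem 4) |
| Principal component regression | Gaussian, $n\ge5$ | No (Proposition 1) |
| Smooth filter, not a multiple of ridge | Exchangeable | No (Theorem 5) |
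| Ridgeless | Fourier features on the circle | No (Proposition 2) |

## 2 Problem Setting

**Data Model.** The kernel has orthonormal eigenfunctions $\phi_1,\dots,\phi_d$ and spectrum $\Sigma=\operatorname{diag}(s_1\ge\dots\ge s_d>0)$. The matrix $Z\in\mathbb R^{n\times d}$ holds the values of the eigenfunctions at the $n$ training inputs. Its columns are $z_k$, and $\mathbb E Z^\top Z=nI$. Put
$$X=Z\Sigma^{1/2},\qquad K=XX^\top,\qquad S=X^\top X.$$

**Assumption 1 (Exchangeable Design).** The law of $Z$ is unchanged by permuting columns or changing the sign of any column.

This includes the *Gaussian design*, with i.i.d. standard normal entries. It also includes i.i.d. symmetric entries with only two moments, and spherical rows. The rows need not be independent.

**Target Model.** The target is $\sum_k\theta_k\phi_k$ and the labels are $y=Z\theta+\varepsilon$. The noise is centered, square integrable and independent of $Z$.

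**Estimators.** A filter $g$, with residual $r(x)=1-xg(x)$, defines
$$\hat\theta=\Sigma Z^\top g(K)y.$$
Ridge has $g(x)=1/(x+\lambda)$, and $\lambda=0$ denotes its minimum-norm limit. A filter is *monotone* if $r:[0,\infty)\to[0,1]$ is nonincreasing. Examples are ridge, gradient flow with $r(x)=e^{-tx}$, and principal component regression (PCR) with $r=\mathbf 1_{[0,\tau]}$.

**Generalization Risk.** The excess risk is $\mathcal R(\theta)=\mathbb E|\hat\theta-\theta|^2$. For the noiseless target $e_k$, the loss and the *mode error* are
$$L_k=|e_k-\Sigma Z^\top g(K)z_k|^2=\sum_m\frac{s_m}{s_k}\,r(S)_{mk}^2,\qquad E_k=\mathbb E L_k.\tag{2}$$
For monotone filters, $L_k\le s_1/s_k$. Under Assumption 1, the cross terms between modes vanish by sign symmetry. Therefore
$$\mathcal R(\theta)=\sum_k\theta_k^2E_k+V,\tag{3}$$
where the noise contribution $V\in[0,\infty]$ does not depend on $\theta$.

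## 3 Theoretical Results

We begin with ridge regression, and then vary the features and the algorithm. Section 3.4 gives the deterministic inequalities behind the exact results.

### 3.1 Ridge and Ridgeless Regression

**Theorem 1 (Spectral Bias).** *Under Assumption 1, for all $n$, $d$, $\Sigma$ and $\lambda\ge0$,*
$$s_i\ge s_j\quad\Longrightarrow\quad \Big(\frac{s_j}{s_i}\Big)^2E_j\le E_i\le E_j.$$
*This also holds for $d=\infty$ with a summable spectrum. For the Gaussian design with $n\ge d+4$, the ratio $E_i/E_j$ tends to $1$ as $\lambda\to\infty$ and to $(s_j/s_i)^2$ as $\lambda\downarrow0$.*

**Corollary 1 (Task-Model Alignment).** *In the setting of Theorem 1, suppose $|\theta|=|\theta'|$ and $\sum_{k\le m}\theta_k^2\ge\sum_{k\le m}\theta_k'^2$ for all $m$. Then $\mathcal R(\theta)\le\mathcal R(\theta')$ for every $n$, $\lambda$ and noise level. The same is true when $\lambda$ is tuned optimally for each target.*

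The normalization of the target matters. If we require $\sum_k\theta_k^2/s_k^p=1$, then a target along mode $k$ has noiseless risk $s_k^pE_k$.

**Corollary 2 (Three Regimes).** *Let $s_i>s_j$. For $p\le0$, we always have $s_i^pE_i\le s_j^pE_j$. For $p\ge2$, the reverse inequality always holds. For $0<p<2$, both strict inequalities occur, for every finite spectrum.*

The case $p=1$ fixes the parameter norm. Here both signs occur even for interpolation. For covariance $I+\gamma uu^\top$ and $d/n\to c>1$, Theorem 1 of Li and Sonthalia [16] gives the ratio $(1+\gamma)c^2/(\gamma+c)^2$ between the noiseless risks along the spike and along the bulk. This exceeds one exactly when $0<\gamma<c(c-2)$.

**Takeaways for Ridge.** At fixed signal power, moving the target toward larger eigenvalues never hurts. When alignment hurts at fixed parameter norm, the cause is the accompanying growth in signal power.

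### 3.2 Random Features

Let $M=G_1\cdots G_D$ be a product of independent matrices, independent of the data. Each has i.i.d. centered Gaussian entries. The first has $d$ rows, and the other dimensions are arbitrary. Ridge regression on the features $XM$ gives
$$\hat\theta=CZ^\top(ZCZ^\top+\lambda I)^{-1}y,\qquad C=\Sigma^{1/2}MM^\top\Sigma^{1/2}.$$
Mode errors now also average over $M$.

**Theorem 2 (Any Width and Depth).** *For the Gaussian design, every $n$ and every $\lambda>0$, we have $E_i\le E_j$ whenever $s_i\ge s_j$. Hence task-model alignment holds for this estimator.*

### 3.3 Gradient Flow and Other Filters

**Theorem 3 (Monotone Filters).** *Under Assumption 1, for any monotone filter, the following quantities are nondecreasing in $k$:*

- *the training error $\mathbb E|r(K)z_k|^2/n$;*
- *the relative parameter error $\mathbb E[r(S)^2]_{kk}$;*
- *the unlearned fraction $\mathbb E\,r(S)_{kk}$.*

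*Moreover, $E_i\le E_j$ if $s_i$ is the largest eigenvalue and $s_j$ is the smallest.*

For other pairs of modes, the test errors are ordered in high dimension.

**Theorem 4 (Proportional Limit).** *Take the Gaussian design with $d/n\to c\in(0,\infty)$. Suppose the spectra lie in a fixed compact subset of $(0,\infty)$, their empirical laws converge, and $s_i=s>t=s_j$ are fixed. Use the residual $r(S/n)$, for a fixed continuous monotone $r$. Then $E_i$ and $E_j$ converge, and $\lim E_i\le\lim E_j$. Discontinuities of $r$ are allowed outside a countable set determined by the limiting model.*

Theorem 4 covers PCR at all but countably many thresholds. The exact statement for PCR is nevertheless false.

**Proposition 1 (PCR Reverses the Order).** *For every $n\ge5$, there are $s_1>s_2>s_3>0$ and a threshold such that PCR on the Gaussian design has $E_2>E_3$.*

**Theorem 5 (Characterization of Ridge).** *Let $g:[0,\infty)\to(0,\infty)$ be $C^1$, with $xg(x)\le1$. The mode errors are ordered for every spectrum and every design satisfying Assumption 1 if and only if*
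$$g(x)=\frac{c}{x+\lambda}\qquad\text{for some }0<c\le1,\ \lambda>0.$$

In particular, gradient flow violates spectral bias on some exchangeable design. The designs constructed in this proof have dependent rows.

### 3.4 General Theorem

**Theorem 6 (Swap Inequalities).** *Fix any matrix $Z$ and any pair with $s_i>s_j$. Let $\Sigma'$ be $\Sigma$ with these two entries exchanged. Let $Q_k$ be one of*
$$L_k,\qquad -s_k^2L_k,\qquad z_k^\top\varphi(K)z_k,\qquad \varphi(S)_{kk},$$
*where $L_k$ is the ridge loss with $\lambda\ge0$, and $\varphi$ is bounded and nonincreasing. Then*
$$Q_i(\Sigma)-Q_j(\Sigma)\le Q_i(\Sigma')-Q_j(\Sigma').\tag{4}$$
*Now let $Z$ be random. Suppose an orthogonal matrix $O$ exchanges $e_i$ and $e_j$, satisfies $O\Sigma O^\top=\Sigma'$, and has $ZO\overset d=Z$. Then $\mathbb EQ_i\le\mathbb EQ_j$.*

The last step is the classical argument that symmetry and concavity imply Schur-concavity [17]. It applies to test errors because the ridge losses form the gradient of a Bayes risk with respect to the prior variances.

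The symmetry condition is weaker than Assumption 1. For example, take i.i.d. uniform inputs on a hypercube, and add $\sum_kt_kx_kx_k'$, with $t_k>0$, to any dot-product kernel. Exchanging two input coordinates supplies $O$, so the errors on the targets $x_k$ are ordered by the weights $t_k$.

### 3.5 Extension: Two Stronger Statements Fail

Some condition on the eigenfunctions is necessary.

**Proposition 2 (Kernels on the Circle).** *Take an even number $n$ of i.i.d. uniform inputs on the circle. Give eigenvalue $1$ to the frequencies $1,3,\dots,n-1$, eigenvalue $\epsilon$ to frequency $2$, and eigenvalue $\epsilon^2$ to frequency $n+1$. As $\epsilon\downarrow0$, the ridgeless error on $\sqrt2\cos2x$ diverges, while the error on $\sqrt2\cos((n+1)x)$ stays bounded.*

Equation (1) also predicts that $E_i/E_j$ decreases with $n$ when $s_i>s_j$ [3, 4]. This does not hold in the generality of Theorem 1.

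**Proposition 3 (Learning Speeds).** *Let $Z$ have i.i.d. uniform $\pm1$ entries, with $d=2$ and $s_1>s_2$. For $\lambda=4^{-m}$ and large $m$, the ratio $E_1/E_2$ is larger at $n=5m$ than at $n=3m$.*

## 4 Conclusion

For ridge regression with exchangeable features, spectral bias and task-model alignment hold exactly at every sample size. They follow from symmetry and Bayes optimality, and they survive Gaussian random features. Other monotone filters share the ordering asymptotically but can lose it at finite $n$.

Two questions about the Gaussian design remain open. We do not know whether gradient flow orders all test errors at finite $n$, or whether the ridge ratio $E_i/E_j$ is monotone in $n$.

## References

1. N. Rahaman et al. On the spectral bias of neural networks. ICML, 2019.
2. Y. Cao, Z. Fang, Y. Wu, D.-X. Zhou, Q. Gu. Towards understanding the spectral bias of deep learning. IJCAI, 2021.
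3. B. Bordelon, A. Canatar, C. Pehlevan. Spectrum dependent learning curves in kernel regression and wide neural networks. ICML, 2020.
4. A. Canatar, B. Bordelon, C. Pehlevan. Spectral bias and task-model alignment explain generalization in kernel regression and infinitely wide neural networks. *Nature Communications*, 2021.
5. P. Sollich. Learning curves for Gaussian processes. NeurIPS, 1998.
6. T. Hastie, A. Montanari, S. Rosset, R. Tibshirani. Surprises in high-dimensional ridgeless least squares interpolation. *Ann. Statist.*, 2022.
7. C. Cheng, A. Montanari. Dimension free ridge regression. *Ann. Statist.*, 2024.
8. T. Misiakiewicz, B. Saeed. A non-asymptotic theory of kernel ridge regression. arXiv:2403.08938.
9. J. Simon, D. Karkada, N. Ghosh, M. Belkin. More is better in modern machine learning. ICLR, 2024.
10. L. Defilippis, B. Loureiro, T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. NeurIPS, 2024.
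11. J. Zavatone-Veth, C. Pehlevan. Learning curves for deep structured Gaussian feature models. NeurIPS, 2023.
12. J. Simon, M. Dickens, D. Karkada, M. DeWeese. The eigenlearning framework. *TMLR*, 2023.
13. C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.
14. T. Stark, G. Köstenberger, N. Dörnemann. Beyond weak convergence of signed spectral measures. arXiv:2611.14836.
15. J. Kim, H. Fu, P. Bartlett, J. Lee, J. Wu. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.
16. J. Li, R. Sonthalia. Risk phase transitions in spiked regression. arXiv:2510.01414.
17. A. Marshall, I. Olkin, B. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, 2011.
18. R. Bhatia. *Matrix Analysis*. Springer, 1997.
19. P. Forrester. *Log-Gases and Random Matrices*, Chapter 4. Princeton, 2010.
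20. S. Karlin, Y. Rinott. Classes of orderings of measures and related correlation inequalities I. *J. Multivariate Anal.*, 1980.
21. J. Silverstein. Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.*, 1995.
22. O. Ledoit, S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, 2011.

## A Proof of Theorem 6

Primes denote quantities computed from $\Sigma'$ and the same $Z$. Put $H=e_ie_i^\top-e_je_j^\top$. We use two standard facts [18].

First, let the symmetric matrices $P,P'$ have eigenpairs $(\ell_a,u_a)$ and $(\ell_b',u_b')$. If $\varphi$ is nonincreasing, then
$$\operatorname{tr}\big[(\varphi(P)-\varphi(P'))(P-P')\big]=\sum_{a,b}\big(\varphi(\ell_a)-\varphi(\ell'_b)\big)(\ell_a-\ell'_b)\langle u_a,u_b'\rangle^2\le0.\tag{5}$$

Second, for $\varphi\in C^1$, the derivative of $\varphi(P)$ in a direction $\dot P$ has entries $\varphi[\ell_a,\ell_b]\dot P_{ab}$ in an eigenbasis of $P$. This is the Daleckii–Krein formula.

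### Step 1: The Ridge Loss

For $\lambda>0$ and $T\in\mathbb R^{d\times n}$, define
$$J_\Sigma(T)=\sum_ks_k|(I-TZ)e_k|^2+\lambda\|T\|_F^2.$$
This is the risk of $\hat\theta=Ty$ under the prior $N(0,\Sigma)$ and noise variance $\lambda$. It is strictly convex, with normal equation $T(K+\lambda I)=\Sigma Z^\top$. Its minimizer $T_\Sigma$ is therefore the ridge estimator.

Adding the inequalities $J_\Sigma(T_\Sigma)\le J_\Sigma(T_{\Sigma'})$ and $J_{\Sigma'}(T_{\Sigma'})\le J_{\Sigma'}(T_\Sigma)$ gives
$$(J_\Sigma-J_{\Sigma'})(T_\Sigma)\le(J_\Sigma-J_{\Sigma'})(T_{\Sigma'}).$$
The left side is $(s_i-s_j)(L_i-L_j)$ and the right side is $(s_i-s_j)(L_i'-L_j')$. This proves (4) for $L_k$.

### Step 2: The Weighted Ridge Loss

Let $P=Z^\top Z+\lambda\Sigma^{-1}$. Then $I-T_\Sigma Z=\lambda P^{-1}\Sigma^{-1}$, so $s_k^2L_k=\lambda^2(P^{-2})_{kk}$.

The difference $P-P'$ is a negative multiple of $H$. Applying (5) to $x^{-2}$ gives $\operatorname{tr}(HP^{-2})\ge\operatorname{tr}(HP'^{-2})$, which is (4) for $-s_k^2L_k$.

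Letting $\lambda\downarrow0$ in Steps 1 and 2 gives the ridgeless case.

### Step 3: Monotone Functions

We have $K-K'=(s_i-s_j)(z_iz_i^\top-z_jz_j^\top)$. Thus (5) gives (4) for $z_k^\top\varphi(K)z_k$.

For $\varphi(S)_{kk}$, only the values of $\varphi$ on the spectra of $S$ and $S'$ matter. We may therefore replace $\varphi$ by a nonincreasing $C^1$ interpolant. The path $S(u)=e^{uH}S'e^{uH}$ runs from $S'$ at $u=0$ to $S$ at $u=\frac12\log(s_i/s_j)$. In an eigenbasis of $S(u)$, with eigenvalues $\ell_a\ge0$,
$$\frac{d}{du}\operatorname{tr}\big[H\varphi(S(u))\big]=\sum_{a,b}\varphi[\ell_a,\ell_b](\ell_a+\ell_b)H_{ab}^2\le0.$$
Integrating proves (4).

### Step 4: Averaging

Substituting $\Sigma'=O\Sigma O^\top$ shows that $Q_i(\Sigma';Z)=Q_j(\Sigma;ZO)$, and likewise with $i$ and $j$ exchanged. All four quantities are integrable. The expectation of (4) is therefore $\mathbb EQ_i-\mathbb EQ_j\le\mathbb EQ_j-\mathbb EQ_i$. ∎

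## B Proof of Theorem 2

### Step 1: Ordering Eigenvector Overlaps

**Lemma 1.** *Let $\ell_1\ge\dots\ge\ell_d$ and $b_1\le\dots\le b_d$. Put $C=U\operatorname{diag}(\ell)U^\top$, where $U$ has density proportional to $\exp(-\sum_ka_kC_{kk})$ with respect to Haar measure on $O(d)$. If $a_i\le a_j$, then*
$$\mathbb E\sum_mb_mU_{im}^2\le\mathbb E\sum_mb_mU_{jm}^2.$$

*Proof.* By continuity, assume the $\ell_m$ are distinct. Let $\alpha$, $\alpha'$ and $\eta$ be the decreasingly ordered spectra of the principal submatrices of $C$ obtained by deleting $i$, $j$, and both, respectively. Cramer's rule gives
$$U_{im}^2=w_m(\alpha):=\frac{\prod_c(\ell_m-\alpha_c)}{\prod_{m'\ne m}(\ell_m-\ell_{m'})},\qquad U_{jm}^2=w_m(\alpha').$$
On the interlacing region, $\partial w_m/\partial\alpha_c=-w_m/(\ell_m-\alpha_c)$. These derivatives are negative for $m\le c$, positive for $m>c$, and sum to zero over $m$. Hence $F=\sum_mb_mw_m$ is nondecreasing in each coordinate of $\alpha$.

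Under Haar measure, $\alpha$ has the Dixon–Anderson density [19]
$$c_d\,\Delta(\alpha)\prod_{c,m}|\alpha_c-\ell_m|^{-1/2}$$
on the interlacing region. Here $\Delta(\alpha)=\prod_{c<c'}(\alpha_c-\alpha_{c'})$, and $c_d$ depends only on $d$. Given $\alpha$, the first submatrix is a Haar conjugate of $\operatorname{diag}(\alpha)$, so the same formula gives the law of $\eta$. Given $(\alpha,\eta)$, the smaller submatrix is a Haar conjugate of $\operatorname{diag}(\eta)$.

Now restore the exponential weight. Its factors with $k\ne i,j$ average to a function of $\eta$ alone. The remaining entries are
$$C_{ii}=\sum\ell_m-\sum\alpha_c,\qquad C_{jj}=\sum\alpha_c-\sum\eta_m.$$
Put $\delta=a_j-a_i\ge0$. Given $\eta$, the density of $\alpha$ is then proportional to $p(\alpha)e^{-\delta\sum_c\alpha_c}$, where
$$p(\alpha)\propto\Delta(\alpha)\prod_{c,m}|\alpha_c-\ell_m|^{-1/2}\prod_{c,m}|\alpha_c-\eta_m|^{-1/2}.$$
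The two interlacing conditions restrict $\alpha$ to a product of intervals. The same argument gives the conditional density of $\alpha'$, with $\delta$ replaced by $-\delta$.

The mixed second derivatives of $\log p$ are $(\alpha_c-\alpha_{c'})^{-2}\ge0$, so $p$ is log-supermodular. The FKG inequality [20] states that bounded nondecreasing functions are nonnegatively correlated under such a density on a product of intervals. Applying it to $F$ and each exponential tilt yields
$$\mathbb E[F(\alpha)\mid\eta]\le\mathbb E_pF\le\mathbb E[F(\alpha')\mid\eta].$$
Averaging over $\eta$ proves the lemma. ∎

### Step 2: One Layer Preserves the Order

Call a map $B$ from positive semidefinite to symmetric matrices *ordered* if it has three properties:

- It is continuous, with polynomial growth.
- $B(OCO^\top)=OB(C)O^\top$ for all orthogonal $O$.
- For diagonal $C$, $C_{ii}\ge C_{jj}$ implies $B(C)_{ii}\le B(C)_{jj}$.

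The second property, applied to sign changes, shows that $B(C)$ is diagonal when $C$ is.

Let $G$ have $d$ rows and i.i.d. $N(0,v)$ entries. We claim that
$$(\mathcal WB)(\Sigma)=\mathbb E\,B(\Sigma^{1/2}GG^\top\Sigma^{1/2})$$
is ordered whenever $B$ is. The first two properties follow from dominated convergence and rotation invariance.

For the third, continuity lets us assume $\Sigma\succ0$. The matrix $Y=\Sigma^{1/2}G$ has density proportional to $\exp(-\sum_k(YY^\top)_{kk}/(2vs_k))$, and Lebesgue measure is invariant under $Y\mapsto OY$. Given its spectrum $\ell$, the matrix $YY^\top$ therefore has the law in Lemma 1, with $a_k=1/(2vs_k)$. Apply that lemma with $b_m=B(\operatorname{diag}\ell)_{mm}$.

### Step 3: Composing Layers

Define
$$B_0(C)=\mathbb E_Z\big[(I-TZ)^\top(I-TZ)\big],\qquad T=CZ^\top(ZCZ^\top+\lambda I)^{-1}.$$
The bound $\|TZ\|\le\|C\|\|Z\|^2/\lambda$ gives continuity and polynomial growth. Rotation invariance of $Z$ gives the second property. Theorem 1 and continuity give the third.

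Let $Y_l=\Sigma^{1/2}G_1\cdots G_l$. Given $Y_{l-1}$, the columns of $Y_l$ are i.i.d. centered Gaussians with covariance proportional to $Y_{l-1}Y_{l-1}^\top$. The noiseless risk is thus
$$\theta^\top(\mathcal W_1\cdots\mathcal W_DB_0)(\Sigma)\,\theta.$$
By Step 2, this matrix is diagonal with ordered entries. ∎

## C Proof of Theorem 4

### Step 0: Rescaling

Replace $Z$ by $Z/\sqrt n$. By [21, 22], for each $\lambda>0$ there is $\kappa=\kappa(\lambda)>0$ such that, almost surely,
$$\tfrac1n\operatorname{tr}(K+\lambda I)^{-1}\to\frac1\kappa,\qquad \tfrac1n\operatorname{tr}\Sigma(S+\lambda I)^{-1}\to\frac\kappa\lambda-1.\tag{6}$$
The limits are the same if one mode is deleted. For some constant $\Lambda$, we also have $\|S\|\le\Lambda$ with probability tending to one.

We study the bilinear form $\mathbb E[\varphi(S)\Sigma\psi(S)]_{ii}/s$, which equals $E_i$ at $\varphi=\psi=r$.

### Step 1: Separating One Spike

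We treat the target mode as a rank-one update of the other modes, as in [12, 16]. Write $z=z_i$, $K=K_0+szz^\top$ and $R=(K_0+\lambda I)^{-1}$. Let $\rho_\lambda(x)=\lambda/(x+\lambda)$. The Sherman–Morrison formula gives
$$(K+\lambda I)^{-1}z=hRz,\qquad h=\rho_\lambda(S)_{ii}=\frac1{1+sz^\top Rz}.$$

In this appendix, primes refer to a second penalty $\lambda'\ne\lambda$. The two ridge error vectors have inner product
$$hh'\big(1+z^\top RX_0\Sigma_0X_0^\top R'z\big),$$
where the subscript $0$ deletes mode $i$.

The vector $z\sim N(0,I/n)$ is independent of $X_0$, so these quadratic forms concentrate around their normalized traces. Thus $h\to h_s:=\kappa/(s+\kappa)$ in probability. The other normalized trace is
$$\frac{\operatorname{tr}\Sigma_0\big(\rho_\lambda(S_0)-\rho_{\lambda'}(S_0)\big)}{n(\lambda-\lambda')}.$$
By (6) and bounded convergence, the bilinear form converges to
$$e_s(\rho_\lambda,\rho_{\lambda'})=\mathcal E\,h_sh_s',\qquad \mathcal E=\frac{\kappa-\kappa'}{\lambda-\lambda'}.\tag{7}$$

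### Step 2: Passing to General Filters

Convergence of Stieltjes transforms gives positive measures $\nu_s$ and $\omega$ on $[0,\Lambda]$ with
$$\int\rho_\lambda\,d\nu_s=h_s,\qquad\int\rho_\lambda\,d\omega=\kappa-\lambda.$$
They are the weak limits of $\varphi\mapsto\mathbb E\varphi(S)_{ii}$ and $\varphi\mapsto\frac1n\mathbb E\operatorname{tr}\Sigma\varphi(S)$.

Consider bounded functions that are continuous $\nu_s$-almost everywhere. By Cauchy–Schwarz, the bilinear form is asymptotically bounded by a constant times $\|\varphi\|_{L^2(\nu_s)}\|\psi\|_{L^2(\nu_s)}$.

The span of the $\rho_\lambda$ is dense in $C^1[0,\Lambda]$, since expansion at $\lambda=\infty$ produces every monomial. The limit $e_s$ therefore exists for all these functions, and it is continuous in $L^2(\nu_s)$.

### Step 3: A Positive Formula for the Gap

Put $d\mu_s=(x/s)\,d\nu_s$. For $\varphi\in C^1[0,\Lambda]$, define
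$$F\varphi(x)=\varphi(x)-\int\varphi[x,y]\,d\omega(y),\qquad M_s\varphi(x)=-\int\varphi[x,y]\,d\nu_s(y).$$
We claim that
$$e_t(\varphi,\psi)-e_s(\varphi,\psi)=(s-t)\Big(\int F\psi\cdot M_t\varphi\,d\mu_s+\int F\varphi\cdot M_s\psi\,d\mu_t\Big).\tag{8}$$

Both sides are bilinear and continuous in $C^1$. It suffices to check $\varphi=\rho_\lambda$ and $\psi=\rho_{\lambda'}$. Directly from the definitions,
$$F\rho_\lambda=\frac{\kappa}{x+\lambda},\qquad M_t\rho_\lambda=\frac{h_t}{x+\lambda},\qquad\int\frac{d\mu_s}{x+\lambda}=\frac1{s+\kappa}.$$
By partial fractions, the first integral in (8) equals $\mathcal E h_sh_s'h_t/\kappa$. Since $h_t-h_s=(s-t)h_sh_t/\kappa$, it contributes $\mathcal E(h_t-h_s)h_s'$. The second integral likewise contributes $\mathcal Eh_t(h_t'-h_s')$. Their sum is $\mathcal E(h_th_t'-h_sh_s')$, which agrees with (7).

If $r\in C^1$ is nonnegative and nonincreasing, then $Fr$, $M_sr$ and $M_tr$ are nonnegative. Hence (8) gives $e_s(r,r)\le e_t(r,r)$. Mollification extends this to monotone $r$ whose discontinuities avoid the atoms of $\nu_s+\nu_t$. ∎

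## D Proof of Theorem 5

**Sufficiency.** For $g=c/(x+\lambda)$, the error vector is $(1-c)e_k$ plus $c$ times the ridge error vector. Therefore
$$E_k=(1-c)^2+2c(1-c)\,\mathbb E\big[\lambda(S+\lambda I)^{-1}\big]_{kk}+c^2E_k^{\rm ridge}.$$
Theorem 6 orders both expectations.

**Necessity.** The hypotheses give $g(x)\le C/(1+x)$ for some constant $C$.

### Step 1: A Design That Magnifies Leakage

Take $n=2$ and $d=5$. Fix a $2\times2$ matrix $K_0\succ0$, a vector $p$, and $v\ne0$ with $vv^\top\prec K_0$. Write $K_0=vv^\top+w_1w_1^\top+w_2w_2^\top$ with $w_1,w_2\neq 0$.

Fix $\sigma>\sigma'>0$. For large $T$, use the spectrum $(T^8,T^4,T^4,\sigma,\sigma')$. Let the columns of $Z$ be a uniformly random signed permutation of
$$v/T^4,\qquad w_1/T^2,\qquad w_2/T^2,\qquad p,\qquad v/T.$$
Replacing $(Z,\Sigma)$ by $(aZ,\Sigma/a^2)$ leaves the losses unchanged. The normalization $\mathbb EZ^\top Z=nI$ can therefore be restored.

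Let $x_m$ denote the columns of $X$, and let $k\in\{4,5\}$. We have
$$\sum_m\big(x_m^\top g(K)z_k\big)^2=z_k^\top g(K)Kg(K)z_k\le C|z_k|^2.\tag{9}$$
Since $\hat\theta_m=\sqrt{s_m}\,x_m^\top g(K)z_k$, it follows that
$$T^{-8}L_k=\big(x_1^\top g(K)z_k\big)^2+O(T^{-4}).$$
By (9), this tends to zero unless mode $k$ receives the column $p$. If it does, there are three cases.

1. *Mode 1 does not receive $v/T^4$.* Then $|x_1|^2$ is at least of order $T^4$, while $K_1=K-x_1x_1^\top$ has norm $O(T^2)$. So $q=x_1^\top(I+K_1)^{-1}x_1\to\infty$. By Sherman–Morrison, $|g(K)x_1|^2\le C^2q/(1+q)^2\to0$.
2. *Mode 1 receives $v/T^4$, and a mode $m\in\{2,3\}$ receives $v/T$.* Then $x_1=\pm x_m/T$, and (9) gives limit zero.
3. *Mode 1 receives $v/T^4$, and modes 2 and 3 receive the two $w$ columns.* Then $x_1=\pm v$ and $K\to K_0+s_kpp^\top$.

The last arrangement has probability $2/5!$. Hence
$$T^{-8}E_k\to\tfrac1{60}\big(v^\top g(K_0+s_kpp^\top)p\big)^2.$$

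### Step 2: Solving for the Filter

Assume that $E_4\le E_5$ always holds. Letting $T\to\infty$ and then $\sigma'\downarrow0$ gives
$$|v^\top g(K_0+\sigma pp^\top)p|\le|v^\top g(K_0)p|.$$
By homogeneity, this holds for every $v$.

Take $K_0=\operatorname{diag}(x,y)$ and $v=(g(y)p_2,\,-g(x)p_1)$, with $p_1p_2\ne0$. The right side is zero, so the left side vanishes for all $\sigma$. Differentiating at $\sigma=0$ yields
$$g(y)\big(g'(x)p_1^2+g[x,y]p_2^2\big)=g(x)\big(g[x,y]p_1^2+g'(y)p_2^2\big).$$
Comparing coefficients of $p_1^2$ gives $g(y)g'(x)=g(x)g[x,y]$. Equivalently, $(1/g)'(x)=(1/g)[x,y]$ for all $x,y>0$.

Thus $1/g$ is affine. It is positive at zero and satisfies $1/g(x)\ge x$, which gives the stated form. ∎

## E Proof of Specific Cases and Counterexamples

### E.1 Proof of Theorems 1 and 3 and the Corollaries

Equal eigenvalues give equal errors by symmetry. Otherwise, apply Theorem 6 with $O$ the transposition of $i$ and $j$. Its first two quantities give the inequalities of Theorem 1.

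If $d=\infty$, then $\sum_ks_k|z_k|^2<\infty$ almost surely. For $\lambda>0$, the losses of the truncated problems converge and are bounded by $s_1/s_k$. Dominated convergence gives the result, first in $d$ and then as $\lambda\downarrow0$.

For sharpness, $E_k\to1$ as $\lambda\to\infty$. As $\lambda\downarrow0$, Step 2 of Appendix A gives
$$s_k^2E_k/\lambda^2\to\mathbb E\big[(Z^\top Z)^{-2}\big]_{kk},$$
which does not depend on $k$. The dominating variable $\|(Z^\top Z)^{-1}\|^2$ is integrable for $n\ge d+4$.

Corollary 1 follows from (3) by summation by parts, and then by taking infima over $\lambda$. Corollary 2 follows from the two bounds and their sharpness.

The three orderings in Theorem 3 are Theorem 6 with $\varphi=r^2$ or $\varphi=r$. If $s_i$ is largest and $s_j$ is smallest, then (2) gives
$$E_i\le\mathbb E[r(S)^2]_{ii}\le\mathbb E[r(S)^2]_{jj}\le E_j.\qquad∎$$

### E.2 Proof of Proposition 1

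First take the spectrum $(1,s,0)$ and retain only the top eigenpair $(\ell,p)$ of $K$. Put $u=X^\top p/\sqrt\ell$ and $\xi=u^\top\Sigma u$. The first expression in (2) gives
$$L_k=1+(\xi-2s_k)\,(z_k^\top p)^2/\ell.$$

Let $N=|z_1|^2$ and $e=z_1/\sqrt N$. Write $z_2=\zeta e+z_\perp$, and put $\rho=s|z_2|^2/N$. For $\rho\le1/4$, perturbing the simple top eigenvalue gives
$$\frac\ell N=1+\frac{s\zeta^2}N+O(\rho^2),\qquad p=e+\frac{s\zeta z_\perp}N+O(\rho^2),\qquad\xi=1-\frac{s\zeta^2}N+O(\rho^2+s\rho).$$

For $\rho>1/4$, use $\ell\ge N$ and $\xi\le1$. In both cases, for $k=2,3$, the difference quotient of $L_k$ at $s=0$ is bounded by
$$C\big(1+|z_2|^2/N\big)\,|z_k|^2/N.$$
This is integrable for $n\ge5$, so we may differentiate under the expectation. Using $\mathbb EN^{-1}=1/(n-2)$ and $\mathbb EN^{-2}=1/((n-2)(n-4))$, we obtain
$$\frac{dE_2}{ds}\Big|_{0}=\mathbb E\Big[-\frac{2\zeta^2}{N}+\frac{2\zeta^2(|z_\perp|^2-\zeta^2)}{N^2}\Big]=0,\qquad\frac{dE_3}{ds}\Big|_0=-\mathbb E\frac{2\zeta^2}{N^2}.$$
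The two errors agree at $s=0$. Therefore
$$E_2-E_3=\frac{2s}{(n-2)(n-4)}+o(s).$$

Now use the threshold $\tau=s^{0.9}$. It retains exactly the top eigenpair unless $N\le\tau$ or $s|z_2|^2>\tau$. The losses of both estimators are at most $2+2|z_k|^2/\min(N,\tau)$. The first event thus contributes $O(\tau^{n/2-1})=o(s)$, and the second contributes less than any power of $s$.

Fix a small $s$ with $E_2>E_3$. By dominated convergence, the inequality persists for small $s_3>0$. ∎

### E.3 Proof of Proposition 2

Let $\mathcal V$ be the $n$-dimensional space with frequencies $1,3,\dots,n-1$, and let $x_1,\dots,x_n$ be the inputs.

Consider $f=\sqrt2\cos((n+1)x)$. For a suitable phase $\beta$, the function
$$v(x)=f(x)-2^n\sqrt2\,\cos(x-\beta)\prod_{a=1}^n\sin(x-x_a)$$
has no component at frequency $n+1$, so it belongs to $\mathcal V$. It interpolates $f$ and is bounded by $\sqrt2(1+2^n)$. The minimum-norm interpolant thus has kernel norm at most $\|v\|_{L^2}$. All eigenvalues are at most one, so its $L^2$ norm obeys the same bound, uniformly in $\epsilon$.

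Now consider $f=\sqrt2\cos2x$. Almost surely it has a unique interpolant $v\in\mathcal V$, and the estimator converges to $v$ as $\epsilon\downarrow0$. Since $v(x+\pi)=-v(x)$,
$$|f(x_1)+f(x_2)|=|v(x_1)-v(x_2+\pi)|\le C_n\|v\|_{L^2}\operatorname{dist}(x_1,x_2+\pi).$$
As $x_2+\pi\to x_1$, the left side tends to $2|f(x_1)|$. The inverse squared distance is not integrable, so $\mathbb E\|v\|_{L^2}^2=\infty$. Fatou's lemma completes the proof. ∎

### E.4 Proof of Proposition 3

Put $a_k=\lambda/s_k$, $b=z_1^\top z_2$ and $D=(n+a_1)(n+a_2)-b^2$. Inverting a $2\times2$ matrix gives $L_1=a_1^2((n+a_2)^2+b^2)/D^2$, and symmetrically for $L_2$. Hence
$$\frac{E_1}{E_2}=\frac{a_1^2}{a_2^2}\big(1+(a_2-a_1)t_n\big),$$
where
$$t_n=\frac{2n+a_1+a_2}{(n+a_1)^2+B_n},\qquad B_n=\frac{\mathbb E[b^2D^{-2}]}{\mathbb E D^{-2}}.$$

The event $|b|=n$ has probability $2^{1-n}$ and contributes $\Theta(2^{4m-n}/n^2)$ to $\mathbb ED^{-2}$. Outside this event, $D\ge1$.

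At $n=3m$, this event dominates. Thus $B_n/n^2\to1$ and $mt_n\to1/3$.

At $n=5m$, its contribution is exponentially small. By Hoeffding's inequality, so is the contribution of $\{\delta n<|b|<n\}$, for every fixed $\delta>0$. Since $\mathbb ED^{-2}$ is at least of order $n^{-4}$, we get $B_n/n^2\to0$ and $mt_n\to2/5$.

Because $a_2>a_1$ and $2/5>1/3$, the ratio is larger at $n=5m$ for all large $m$. ∎
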